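# EXACT MINIMAX POWER OF CONDITIONAL TESTS FOR HIGH-DIMENSIONAL REGRESSION COEFFICIENTS UNDER SCALE-MIXTURE DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how powerful a test of $N$ regression coefficients can be, given $q$ other predictors and $n$ observations, when $N/n\to\infty$. The errors are normal with unknown variance. The predictors follow a nondegenerate normal scale mixture satisfying two moment conditions, such as a multivariate $t$-distribution with more than four degrees of freedom. For bounded signal-to-noise ratios, we derive an explicit asymptotic bound on the worst-case power of every test. It holds for dense alternatives under any covariance matrix and, under a condition on the correlations, for alternatives that are not too sparse. If $q\to\infty$, the bound is attained by the sum of squared studentized residuals of the null fit, a statistic that never uses the $N$ predictors under test. Against these alternatives, a fixed signal is consistently detectable if and only if $(n-q)/\sqrt n\to\infty$. In this range, with $q\to\infty$, uncorrelated tested predictors given the others, and $N$ growing faster than every power of $n$, we also find the sharp threshold at which screening starts to help.

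**Key words and phrases:** Conditional test, elliptical distribution, leverage, minimax lower bound, studentized residuals, variable screening.

## 1. Introduction

After a regression model has been fitted with a chosen set of predictors, one often wants to know whether a much larger set of candidates still carries any signal. Existing tests aggregate the associations between the candidates and the residuals, sometimes after screening. We ask how much power any such method can have.

Consider the linear model
$$Y_i=b_0+\mathbf X_{0i}^{\mathrm T}\boldsymbol\beta_0+\mathbf X_{1i}^{\mathrm T}\boldsymbol\beta_1+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $\mathbf X_{0i}\in\mathbb R^q$, $\mathbf X_{1i}\in\mathbb R^N$ and $p=q+N$. The parameters $b_0$, $\boldsymbol\beta_0$ and $\sigma^2=\mathrm{Var}(\varepsilon_i)$ are unknown. The hypotheses are
$$H_0:\boldsymbol\beta_1=\mathbf 0\qquad\text{versus}\qquad H_1:\boldsymbol\beta_1\ne\mathbf 0.\tag{1.2}$$
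Partition the covariance matrix $\Sigma$ of the predictors accordingly, and put $\Sigma_{1|0}=\Sigma_{11}-\Sigma_{10}\Sigma_{00}^{-1}\Sigma_{01}$. The residual degrees of freedom and the conditional signal-to-noise ratio are
$$m=n-q-1\ge1,\qquad \tau=\boldsymbol\beta_1^{\mathrm T}\Sigma_{1|0}\boldsymbol\beta_1/\sigma^2 .$$
We write $s$ for a bound on the number of nonzero entries of $\boldsymbol\beta_1$.

Building on Zhong and Chen (2011), Wang and Cui (2015) and Cui, Guo and Zhong (2018), Guo et al. (2022) proposed a conditional U-statistic test (CUT) for (1.2), with $q$ growing more slowly than $n^{1/3}$. For well-conditioned $\Sigma$, its power formula requires $\tau$ of order $\sqrt N/n$. They therefore added a screening stage (CUTS), which replaces $N$ by the number of retained predictors, provided that screening succeeds. They name the multivariate $t$-distribution among their elliptical designs and use it in simulations. Their condition (C2), however, requires the squared radius to have variance $O(p)$, whereas for a $t$-distribution this variance is of order at least $p^2$. Other recent conditional tests include those of Yang, Guo and Zhu (2022) and Zhao, Song and Ma (2026).

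The sharp optimality results with unknown $\sigma$ that we know of concern normal designs. Ingster, Tsybakov and Verzelen (2010) obtained the sparse detection boundary, which has order $s\log p/n$ in $\tau$; see also Arias-Castro, Candès and Plan (2011). The former authors showed that a known $\sigma$ caps this rate at $n^{-1/2}$, and that there is no such cap when $\sigma$ is unknown. Verzelen (2012) proved that the separation distance then grows exponentially in $s\log p/n$. Carpentier and Verzelen (2021) treated sparse composite null hypotheses.

This paper makes three contributions for normal errors and nondegenerate normal scale-mixture designs, under the moment conditions in Section 2.

First, for $N/n\to\infty$ and bounded $\tau$, we bound the worst-case power of every level-$\alpha$ test by
$$\Phi\Big(-z_\alpha+\frac{\tau}{1+a_n\tau}\sqrt{\mathcal I_n/2}\Big)+o(1),\tag{1.3}$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The constants $a_n\asymp1$ and $\mathcal I_n\asymp m^2/n$ are explicit and do not depend on $N$. The bound holds for every $q\le n-2$. It covers dense alternatives under any $\Sigma$, and sparse alternatives under the conditions of Theorem 2.

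Second, we show that the sum of squared studentized residuals attains (1.3) whenever $q\to\infty$. Against these alternatives, observing the tested predictors thus adds nothing to the asymptotic minimax power. The result includes the critical window $m\asymp\sqrt n$, in which the limiting power stays below one however large the fixed signal is.

Third, we determine when screening helps. Suppose that $\Sigma_{1|0}=\mathbf I$, $q\to\infty$ and $m/\sqrt n\to\infty$. For $N\ge n^{1+\epsilon}$, the separation rate is $\min(s\log N,\sqrt n)/m$. If $\log N/\log n\to\infty$, the minimax power follows (1.3) until $ma_n\tau$ reaches $2s\log N$, and tends to one beyond that point.

Several ingredients are known. Conditional variances under a nonnormal elliptical law are not constant (Kelker (1970); Spanos (1994)), and our statistic is a heteroscedasticity test in the tradition of Breusch and Pagan (1979) and Cook and Weisberg (1983). Goeman, van de Geer and van Houwelingen (2006), Dicker (2014), Janson, Barber and Candès (2017) and Verzelen and Gassiat (2018) separate signal from noise through the unequal eigenvalues of the Gram matrix of the tested predictors. We use the same principle without observing that matrix. The fixed-point equation for leverages in Section 2.2 is familiar when $q$ is proportional to $n$ (El Karoui (2010); Dobriban and Liu (2019)). Our lower bound uses a variance-matched comparison, as in Verzelen (2012) and Reeves, Xu and Zadik (2019), and the soft-covering argument of Han and Verdú (1993).

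Section 2 introduces the test and derives its power. Section 3 gives the lower bound and the threshold for screening. Section 4 contains examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. A Test That Ignores the Tested Predictors

### 2.1. Test statistic

We work under two conditions.

**(A1)** $(\mathbf X_{0i}^{\mathrm T},\mathbf X_{1i}^{\mathrm T})^{\mathrm T}=\boldsymbol\mu+\sqrt{W_i}\,\Sigma^{1/2}\mathbf Z_i$, where $\Sigma$ is positive definite, $\mathbf Z_i\sim N(\mathbf 0,\mathbf I)$, and all $W_i$ and $\mathbf Z_i$ are independent. The $W_i$ are copies of a positive variable $W$ whose law does not depend on $n$, with $EW=1$, $\mathrm{Var}(W)>0$ and $E(W^2+W^{-2})<\infty$.

**(A2)** The errors are independent $N(0,\sigma^2)$ variables, independent of all $W_i$ and $\mathbf Z_i$.

Condition (A1) includes contaminated normal laws and the multivariate $t_\nu$-distribution with $\nu>4$. It does not restrict $p$ or the eigenvalues of $\Sigma$.

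Let $\mathbf Y$, $\mathbf X_0$ and $\mathbf X_1$ be the response vector and the two design matrices. Let $P$ be the projection onto the orthogonal complement of the columns of $(\mathbf 1,\mathbf X_0)$. The null fit has residuals $\mathbf e=P\mathbf Y$, leverages $h_i=1-P_{ii}$ and variance estimate $\hat\sigma^2=\|\mathbf e\|^2/m$.

Given $W_i$ and $\mathbf X_{0i}$, the response has variance $\sigma^2(1+\tau W_i)$. When $q$ and $m$ are large, $h_i/(1-h_i)$ is nearly proportional to $W_i$. Omitted signal therefore inflates the residuals at points of high leverage. This suggests
$$S_n=\sum_{i=1}^n\frac{e_i^2}{\hat\sigma^2(1-h_i)},\qquad \hat v_n=\sum_{i,j}\frac{P_{ij}^2}{P_{ii}P_{jj}}-\frac{n^2}{m}.\tag{2.1}$$
Under $H_0$, the law of $S_n$ given $\mathbf X_0$ is free of unknown parameters. The *studentized residual test* (SRT) rejects when $S_n$ exceeds the upper $\alpha$ quantile of this law, with randomization on ties. Its size is exactly $\alpha$. It uses neither $\mathbf X_1$ nor any knowledge of $\Sigma$ or the law of $W$.

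### 2.2. Asymptotic distributions

Let $g_n>0$ be the solution of $E(1+g_nW)^{-1}=m/n$, and put $\pi_n=(1+g_nW)^{-1}$. Define
$$a_n=\frac{n-m}{mg_n},\qquad \mathcal I_n=\frac{n(n-m)}{mg_n^2}\,\frac{\mathrm{Var}(\pi_n)}{E\{\pi_n(1-\pi_n)\}},\qquad \lambda_n(\tau)=\frac{\tau\sqrt{\mathcal I_n/2}}{1+a_n\tau}.\tag{2.2}$$
If $m/n\to1$, then $g_n\sim(n-m)/n$. If $m/n\to0$, then $g_n\sim nE(W^{-1})/m$. Dominated convergence gives
$$\begin{aligned}
&a_n\to1,&&\mathcal I_n\sim n\,\mathrm{Var}(W),&&\text{if } m/n\to1,\\
&a_n\to\frac1{E(W^{-1})},&&\mathcal I_n\sim\frac{m^2}{n}\,\frac{\mathrm{Var}(W^{-1})}{\{E(W^{-1})\}^4},&&\text{if } m/n\to0.
\end{aligned}\tag{2.3}$$
By continuity in $m/n$, we have $a_n\asymp1$ and $\mathcal I_n\asymp m^2/n$ over the whole range of $m$.

**Theorem 1.** *Assume* (A1)–(A2) *and $q\to\infty$. Then the power of the SRT is*
$$\Phi\{-z_\alpha+\lambda_n(\tau)\}+o(1),$$
*uniformly over $N$, $\boldsymbol\mu$, $\Sigma$ and all parameters of* (1.1). *If, in addition, $\liminf m/\sqrt n>0$, then $(S_n-n)/\sqrt{2\hat v_n}\xrightarrow{D}N(0,1)$ under $H_0$.*

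## 3. Limits of Conditional Testing

### 3.1. A minimax lower bound

For a given design distribution, define the minimax power
$$\Psi_n^*(s,\tau_n)=\sup_\psi\ \inf\{E\psi:\ \|\boldsymbol\beta_1\|_0\le s,\ \tau\ge\tau_n\}.$$
The supremum is over all tests that have level $\alpha$ for every $(b_0,\boldsymbol\beta_0,\sigma)$, and the infimum also runs over these parameters. The tests may use all the data, together with $s$, $\tau_n$, $\boldsymbol\mu$, $\Sigma$ and the law of $W$.

Put $J_n=ma_n\tau_n$. Let $\Lambda$ be the largest eigenvalue of the correlation matrix associated with $\Sigma_{1|0}$.

**Theorem 2.** *Assume* (A1)–(A2). *Let $0\le q\le n-2$, let $N/n\to\infty$, and let $\tau_n>0$ be bounded. Suppose that one of the following holds:*

1. *$s=N$, with $\Sigma$ arbitrary;*
2. *$\Sigma_{1|0}=\mathbf I$ and $\limsup J_n/\{s\log(N/n)\}<1$;*
3. *$\log N/\log n\to\infty$, $\Lambda\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, and $J_n=o(s\log N)$;*
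4. *$\log N/\log n\to\infty$, $\Sigma_{1|0}=\mathbf I$, and $\limsup J_n/(s\log N)<2$.*

*Then*
$$\Psi_n^*(s,\tau_n)\le\Phi\{-z_\alpha+\lambda_n(\tau_n)\}+o(1).\tag{3.1}$$
*This remains true if the tests have level $\alpha+o(1)$ and also observe $W_1,\dots,W_n$.*

**Corollary 1.** *Assume* (A1)–(A2), *$q\to\infty$ and $N/n\to\infty$. Suppose that one of the following holds:*

- *$s=N$;*
- *$\Sigma_{1|0}=\mathbf I$ and $s\log(N/n)/\sqrt n\to\infty$;*
- *$\log N/\log n\to\infty$, $\Lambda\le N^{1-\epsilon}$ and $s\log N/\sqrt n\to\infty$.*

*Then equality holds in* (3.1) *for every bounded sequence $\tau_n>0$, and the SRT attains it. For fixed $\tau>0$, the minimax power tends to one if and only if $m/\sqrt n\to\infty$. It tends to $\alpha$ if and only if $m/\sqrt n\to0$.*

### 3.2. When screening helps

Let $\hat\rho_j$ be the sample correlation between $\mathbf e$ and the $j$th column of $P\mathbf X_1$. The *SRT with screening* (SRTS) rejects if the SRT rejects at level $\alpha-1/n$, or if
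$$\max_{j\le N}m\hat\rho_j^2>2\log(2nN).\tag{3.2}$$
Write $\Psi_n^{\rm SRTS}(s,\tau_n)$ for its infimum power over the alternatives in the definition of $\Psi_n^*$.

**Theorem 3.** *Assume* (A1)–(A2), *$\Sigma_{1|0}=\mathbf I$, $q\to\infty$ and $m/\sqrt n\to\infty$. The SRTS has level $\alpha$, and the following hold.*

1. *Let $N\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, and put $\tau_n^*=\min(s\log N,\sqrt n)/m$. Then $\Psi_n^*\to\alpha$ if $\tau_n/\tau_n^*\to0$, and $\Psi_n^{\rm SRTS}\to1$ if $\tau_n/\tau_n^*\to\infty$.*
2. *Let $\log N/\log n\to\infty$. If $\limsup J_n/(s\log N)<2$, then both $\Psi_n^*$ and $\Psi_n^{\rm SRTS}$ equal $\Phi\{-z_\alpha+\lambda_n(\tau_n)\}+o(1)$. If $\liminf J_n/(s\log N)>2$, then both tend to one.*

We close this section with three remarks.

**Remark 1.** With about $n/\log n$ retained predictors, formula (3.1) of Guo et al. (2022) gives the CUTS nontrivial power at $\tau\asymp(n\log n)^{-1/2}$, provided that screening succeeds. Take $q=o(n)$, $N/n\to\infty$ and $\Sigma_{1|0}=\mathbf I$. Under (A1)–(A2), Theorem 2 shows that no valid test has nontrivial worst-case power at this scale once $s\log(N/n)\gg\sqrt{n/\log n}$. In the setting of Corollary 1, no screening rule and no number of data splits can improve on the asymptotic worst-case power of the SRT.

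**Remark 2.** The gain over the scale $\sqrt N/m$ depends on the constant error variance in (1.1). Consider a test that uses $\mathbf Y$ only through $\mathbf e$, and that keeps asymptotic level $\alpha$ when the errors are $N\{0,\sigma^2(1+\tau_nW_i)\}$. This null model gives the law $\mathbb P_*$ of Lemma 5. Taking $k=\lceil J_n\rceil$ in (A.5) shows that the worst-case power of such a test against dense alternatives is at most $\alpha+o(1)$ whenever $N\to\infty$ and $\tau_n=o(\sqrt N/m)$.

**Remark 3.** The condition $N/n\to\infty$ cannot simply be dropped. If $q+N=o(n)$, the classical $F$-test is consistent for $\tau\gg\sqrt N/n$, a range that includes signals with $\lambda_n(\tau)\to0$.

## 4. Examples

We evaluate the formulas for the multivariate $t_\nu$ design with $\nu>4$. Here $W=(\nu-2)/\chi^2_\nu$, so that $\mathrm{Var}(W)=2/(\nu-4)$, $E(W^{-1})=\nu/(\nu-2)$ and $\mathrm{Var}(W^{-1})=2\nu/(\nu-2)^2$.

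**Example 1.** Let $\Sigma=(0.5^{|i-j|})$, as in the first simulation of Guo et al. (2022), so that $\Lambda\le9$. Let $q\sim n^{1/4}$, $\log N\sim n^{1/4}$ and $s\sim n^{1/3}$. At $\tau_n=b/\sqrt n$, the minimax power converges to
$$\Phi\big(-z_\alpha+b/\sqrt{\nu-4}\big).\tag{4.1}$$
The SRT attains this limit from the $q$ conditioning predictors alone.

**Example 2.** Keep $q$, $N$ and $\tau_n$ as in Example 1, but take $\Sigma_{1|0}=\mathbf I$ and $s\sim dn^{1/4}$. The limiting minimax power is (4.1) for $b<2d$, and one for $b>2d$. It is therefore discontinuous in the signal strength.

**Example 3.** Let $m\sim c\sqrt n$, $s=N$ and $N/n\to\infty$, and fix $\tau>0$. The minimax power converges to
$$\Phi\Big(-z_\alpha+\frac{c}{\sqrt\nu}\cdot\frac{(\nu-2)\tau}{\nu+(\nu-2)\tau}\Big).$$
For every $\tau$, this is less than $\Phi(-z_\alpha+c/\sqrt\nu)$.

## 5. Discussion

Under a scale-mixture design, omitted predictors leave a trace in the residual variances, and a growing conditioning set reveals the scales needed to read it. In the setting of Corollary 1, this trace determines the minimax power.

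The results have several limits. They are asymptotic, and we have not examined finite-sample power. Attainment of the bound is proved for $q\to\infty$, although the bound also holds for fixed $q$. The bound applies to any class of error laws containing the normal laws, but the calibration and the power formula of the SRT use normality. A rejection by the SRT can also be caused by heteroscedastic errors. We have not treated $t_\nu$ designs with $\nu\le4$, mixing laws that degenerate as $n$ grows, or the sharp screening constant when $N$ is polynomial in $n$.

## Appendix

## A. Technical Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric $d\times d$ matrix $F$, put $F^\circ=F-(\mathrm{tr}F/d)\mathbf I$. The *compression* of $F$ to a subspace is $U^{\mathrm T}FU$, where the columns of $U$ form an orthonormal basis of the subspace. Its eigenvalues interlace those of $F$.

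By passing to subsequences, we may assume throughout that
$$m/n\to\kappa\in[0,1],\qquad m/\sqrt n\to c\in[0,\infty].$$
Let $D=\mathrm{diag}(W_i)$, $T_i=1/W_i$ and $T=1/W$. Condition (A1) gives $\|D\|+\|D^{-1}\|=o_P(\sqrt n)$.

There are standard normal matrices $Z_0\in\mathbb R^{n\times q}$ and $Z_1\in\mathbb R^{n\times N}$, independent of each other and of $D$, with two properties. The matrices $(\mathbf 1,\mathbf X_0)$ and $(\mathbf 1,D^{1/2}Z_0)$ have the same column space, and $P\mathbf X_1=PD^{1/2}Z_1\Sigma_{1|0}^{1/2}$. The range of $P$ is therefore $D^{-1/2}\mathcal V$, where
$$\mathcal V=\mathcal H\cap\ker Z_0^{\mathrm T},\qquad\mathcal H=(D^{-1/2}\mathbf 1)^\perp .$$
Let the columns of $V$ be a uniformly chosen orthonormal basis of $\mathcal V$. Given $D$, they form a uniform orthonormal $m$-frame in $\mathcal H$. Define
$$B=V^{\mathrm T}D^{-1}V,\qquad A=B^{-1},\qquad Q=D^{-1/2}VA^{1/2},\qquad\bar a=\mathrm{tr}A/m .$$
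Then $Q^{\mathrm T}Q=\mathbf I$, $QQ^{\mathrm T}=P$ and $Q^{\mathrm T}DQ=A$. Let $\mathcal F=\sigma(D,Z_0,V)$. We have
$$\mathbf y:=Q^{\mathrm T}\mathbf Y/\sigma=\sqrt\tau\,A^{1/2}V^{\mathrm T}Z_1\boldsymbol\omega+\boldsymbol\eta,\tag{A.1}$$
where $\boldsymbol\omega$ is the unit vector in the direction of $\Sigma_{1|0}^{1/2}\boldsymbol\beta_1$, and $\boldsymbol\eta\sim N(\mathbf 0,\mathbf I)$ is independent of $(\mathcal F,Z_1)$. Given $\mathcal F$, the vector $\mathbf y$ is $N(\mathbf 0,\mathbf I+\tau A)$.

**Lemma 1.** *Let $q\ge1$. Let $F$ be a symmetric $n\times n$ matrix depending only on $D$, with compression $F_{\mathcal H}$ to $\mathcal H$.*

(a) *We have*
$$E\{\|(V^{\mathrm T}FV)^\circ\|_F^2\mid D\}=\frac{(m-1)(m+2)}{(n-2)(n+1)}\|F_{\mathcal H}^\circ\|_F^2 ,$$
*and $\|(V^{\mathrm T}FV)^\circ\|_F$ differs from the square root of this quantity by $O_P(\|F\|/\sqrt n)$. Also, $\mathrm{tr}(V^{\mathrm T}FV)/m=\mathrm{tr}F_{\mathcal H}/(n-1)+O_P(\|F\|/\sqrt n)$.*

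(b) *$\|(V^{\mathrm T}FV)^\circ\|=O_P(\|F\|\sqrt{m/n})$.*

(c) *The rows $\mathbf v_i$ of $V$ satisfy $\max_i\|\mathbf v_i\|^2=O_P\{(m+\log n)/n\}$, and*
$$\sup_{\|\mathbf u\|\le1}\|\{V^{\mathrm T}\mathrm{diag}(\mathbf u)V\}^\circ\|_F=O_P(m/n+n^{-1/3}\log n).$$

**Proof of Lemma 1.** Condition on $D$. In coordinates on $\mathcal H$, the frame $V$ consists of $m$ columns of a Haar matrix $O\in SO(n-1)$. If $f$ is $K$-Lipschitz in the Frobenius norm, then
$$\Pr\{|f(V)-Ef(V)|>t\}\le2\exp(-c_0nt^2/K^2)\tag{A.2}$$
for a universal $c_0>0$ (Meckes (2019), Theorem 5.17).

(a) The traceless symmetric matrices form an irreducible representation of $SO(n-1)$, of dimension $(n-2)(n+1)/2$. Hence $O^{\mathrm T}F_{\mathcal H}^\circ O$ has isotropic covariance in this space. The matrix $(V^{\mathrm T}FV)^\circ$ is its projection onto a subspace of dimension $(m-1)(m+2)/2$, which gives the identity. The other two claims follow from (A.2) with $K=2\|F\|$.

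(b) For a unit vector $\mathbf x$, the function $\mathbf x^{\mathrm T}V^{\mathrm T}FV\mathbf x$ is $2\|F\|$-Lipschitz, and its mean does not depend on $\mathbf x$. Apply (A.2) on a $1/4$-net of the sphere with at most $9^m$ points.

(c) Let $V_S$ consist of the rows indexed by a set $S$ with $|S|\le k$. For a unit vector $\mathbf x$, the function $\|V_S\mathbf x\|$ is 1-Lipschitz, with mean at most $\sqrt{k/(n-1)}$. A union bound over $S$ and a $1/2$-net of the sphere gives
$$\max_{|S|\le k}\|V_S\|^2=O_P\{(m+k\log n)/n\}.$$
The case $k=1$ is the first claim.

For the second claim, split $\mathbf u$ according to whether $|u_i|>n^{-1/3}$. The large entries lie in a set $S$ with $|S|\le n^{2/3}$, and contribute at most $\|V_S\|^2$. The remaining vector lies in the symmetric convex body $\{\|\mathbf u\|\le1,\|\mathbf u\|_\infty\le n^{-1/3}\}$. This body has a $1/2$-net, in its own norm, with at most $5^n$ points. The quantity to be bounded is a seminorm in $\mathbf u$, so its supremum over the body is at most twice its maximum over the net. At each net point, its mean is $O(m/n)$ by (a), and its Lipschitz constant in $V$ is at most $2n^{-1/3}$. By (A.2), the maximum is $O_P(m/n+n^{-1/3})$. ∎

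**Lemma 2.** *Suppose $q\to\infty$ and $m\to\infty$. There is a random $\hat g>0$ such that*
$$\frac{h_i}{1-h_i}=\hat gW_i(1+u_i),\qquad\sum_{i=1}^n(1+W_i^2)u_i^2=O_P\Big(\frac{n^2}{qm}\Big).$$
*The normalization $EW=1$ is not needed.*

**Proof of Lemma 2.** Let $\mathbf x_i=\sqrt{W_i}\mathbf z_i$ be the rows of $D^{1/2}Z_0$, and let $M$ be their centered sum of squares and products matrix. Let $M_i$ and $\bar{\mathbf x}_i$ be the corresponding matrix and the mean with observation $i$ deleted. With $\mathbf d_i=\mathbf x_i-\bar{\mathbf x}_i$, the usual deletion identities are
$$\frac{h_i}{1-h_i}=\frac1{n-1}+\mathbf d_i^{\mathrm T}M_i^{-1}\mathbf d_i,\qquad M=M_i+\frac{n-1}n\mathbf d_i\mathbf d_i^{\mathrm T}.$$
Put $\hat g=\mathrm{tr}M^{-1}$ and $\phi_i=\|M_i^{-1}\|_F$. The Sherman–Morrison formula gives $0\le\mathrm{tr}M_i^{-1}-\hat g\le\phi_i$.

We first bound $E\phi_i^2$. Given $D$, the matrix $M_i$ is distributed as $G^{\mathrm T}\Delta G$. Here $G$ is an $(n-2)\times q$ standard normal matrix, and the entries of the diagonal matrix $\Delta$ interlace $(W_l)_{l\ne i}$. Thus $\mathrm{tr}\Delta^{-2}\le\sum_{l\ne i}T_l^2$.

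Write $G=UR^{1/2}$, where $R=G^{\mathrm T}G$ and $U$ is an independent uniform frame. We have $(U^{\mathrm T}\Delta U)^{-1}\preceq U^{\mathrm T}\Delta^{-1}U$ and $(U^{\mathrm T}\Delta^{-1}U)^2\preceq U^{\mathrm T}\Delta^{-2}U$. Also, $\mathrm{tr}\{(F_1F_2)^2\}\le\mathrm{tr}(F_1^2F_2^2)$ for symmetric matrices. It follows that
$$\mathrm{tr}\{(G^{\mathrm T}\Delta G)^{-2}\}\le\mathrm{tr}(R^{-2}U^{\mathrm T}\Delta^{-2}U).$$
The inverse Wishart moment formula (von Rosen (1988)) is
$$E\,\mathrm{tr}R^{-2}=\frac{q(n-3)}{(m-1)(m-2)(m-4)}.$$
Since $E(U^{\mathrm T}\Delta^{-2}U\mid D)=\{\mathrm{tr}\Delta^{-2}/(n-2)\}\mathbf I$, we obtain $E\phi_i^2=O(qn/m^3)$.

Now put $\delta_i=h_i/(1-h_i)-\hat gW_i$. Then
$$\delta_i=W_i(\mathbf z_i^{\mathrm T}M_i^{-1}\mathbf z_i-\mathrm{tr}M_i^{-1})+W_i(\mathrm{tr}M_i^{-1}-\hat g)-2\sqrt{W_i}\,\mathbf z_i^{\mathrm T}M_i^{-1}\bar{\mathbf x}_i+\bar{\mathbf x}_i^{\mathrm T}M_i^{-1}\bar{\mathbf x}_i+\frac1{n-1}.$$
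On $\{\|\bar{\mathbf x}_i\|\le K\}$, the mean of $\delta_i^2$ over $\mathbf z_i$ is at most $C_K\{(1+W_i^2)\phi_i^2+n^{-2}\}$. The variable $W_i$ is independent of $(M_i,\bar{\mathbf x}_i)$. Moreover, $\max_i\|\bar{\mathbf x}_i\|=O_P(1)$, because $E\|\sum_l\mathbf x_l\|^2=E\sum_l\|\mathbf x_l\|^2=O(n^2)$. Markov's inequality now gives
$$\sum_i(1+T_i^2)\delta_i^2=O_P(qn^2/m^3).$$

Since $\sum_i(1-h_i)=m$, Jensen's inequality gives $n^{-1}\sum_ih_i/(1-h_i)\ge q/m$. The average of the $\delta_i$ is $O_P(\sqrt{qn/m^3})=o_P(q/m)$. Hence $1/\hat g=O_P(m/q)$, and the lemma follows with $u_i=\delta_i/(\hat gW_i)$. ∎

**Lemma 3.** *We have $\bar a/a_n\to1$ in probability, and $\|A\|=O_P(1)$ if $\kappa<1$. If $c=0$, then $\|A^\circ\|_F=o_P(1)$. If $c>0$, then*
$$\|A^\circ\|_F^2=\mathcal I_n\{1+o_P(1)\},\qquad\|A^\circ\|^2=o_P(\mathcal I_n).$$

**Proof of Lemma 3.** Suppose first that $\kappa<1$, and choose $t_0>0$ with $\Pr(T\ge t_0)>(1+\kappa)/2$. With probability tending to one, the compression of $D^{-1}$ to $\mathcal H$ has at least $n_1=\lceil(1+\kappa)n/2\rceil$ eigenvalues that are at least $t_0$. In its eigenbasis, write $V=G(G^{\mathrm T}G)^{-1/2}$ with $G$ standard normal. Then
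$$\lambda_{\min}(B)\ge t_0\,s_{\min}^2(G_1)/\|G\|^2,$$
where $G_1$ is an $n_1\times m$ submatrix and $s_{\min}$ is the least singular value. We have $s_{\min}(G_1)\ge\sqrt{n_1}-\sqrt m-O_P(1)$ and $\|G\|\le2\sqrt n+O_P(1)$ (Davidson and Szarek (2001), Theorem II.13). Thus $\|A\|=O_P(1)$.

*Case 1: $\kappa=1$.* The matrix $A$ is a compression of $D$ of codimension $q+1=o(n)$. For $j=1,2$, interlacing shows that $\mathrm{tr}A^j$ differs from $\sum_iW_i^j$ by at most the sum of the $q+1$ largest terms. This sum is $o_P(n)$ because $EW^2<\infty$. Thus $\mathrm{tr}A^j/n\to EW^j$. Also, $\|A\|\le\|D\|=o_P(\sqrt n)$. The claims follow from (2.3).

*Case 2: $0<\kappa<1$.* Let $g=\lim g_n$ and $\pi=(1+gW)^{-1}$. Lemma 2 gives $\sum_iW_i|u_i|=o_P(n)$. For each fixed $x>0$, it follows that
$$n^{-1}\sum_i\{1+xW_i(1+u_i)\}^{-1}\to E(1+xW)^{-1}$$
in probability. Both sides decrease strictly in $x$, and the left side equals $m/n$ at $x=\hat g$. Hence $\hat g\to g$. Furthermore,
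$$n-m=\sum_iP_{ii}\frac{h_i}{1-h_i}=\hat g\{\mathrm{tr}A+o_P(n)\},$$
so that $\mathrm{tr}A/n\to(1-\kappa)/g$. This is the claim about $\bar a$.

For fixed $t>0$, apply the last limit to the weights $(T_i+t)^{-1}$, with the same $Z_0$. The resulting matrix $B^{(t)}$ and the matrix $B+t\mathbf I$ are compressions of $D^{-1}+t\mathbf I$ to two hyperplanes of $\ker Z_0^{\mathrm T}$. By interlacing, the traces of their inverses differ by at most $1/t$. Therefore
$$\frac1n\mathrm{tr}(B+t\mathbf I)^{-1}\to\frac{1-\kappa}{g(t)},\qquad\text{where}\quad E\frac{T+t}{T+t+g(t)}=\kappa .$$
Implicit differentiation gives $g'(0)=E(1-\pi)^2/E\{\pi(1-\pi)\}$. We also have
$$\|A^2-t^{-1}\{A-(B+t\mathbf I)^{-1}\}\|\le t\|A\|^3 .$$
Letting $n\to\infty$ and then $t\downarrow0$ yields $\mathrm{tr}A^2/n\to(1-\kappa)g'(0)/g^2$. Since $E\pi=\kappa$,
$$\frac{\|A^\circ\|_F^2}{n}\to\frac{1-\kappa}{g^2}\Big[\frac{E(1-\pi)^2}{E\{\pi(1-\pi)\}}-\frac{1-\kappa}\kappa\Big]=\frac{(1-\kappa)\mathrm{Var}(\pi)}{\kappa g^2E\{\pi(1-\pi)\}}=\lim\frac{\mathcal I_n}n .$$
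The claim about the operator norm follows from $\|A\|=O_P(1)$.

*Case 3: $\kappa=0$.* Lemma 1(a) and interlacing give
$$\bar b:=\mathrm{tr}B/m\to ET,\qquad\|B^\circ\|_F=\frac m{\sqrt n}\{\sqrt{\mathrm{Var}(T)}+o_P(1)\}+o_P(1).$$
If $c=0$, the claims follow from $A=\bar b^{-1}(\mathbf I-AB^\circ)$.

If $c>0$, split $T_i=\min(T_i,t_n)+(T_i-t_n)_+$ with $t_n=(n/m)^{1/4}$. This gives a decomposition $B^\circ=B_1+B_2$ into traceless matrices. Lemma 1(b) gives $\|B_1\|=o_P(1)$. Since $E(T-t_n)_+^2\to0$, Lemma 1(a) gives $\|B_2\|_F=o_P(m/\sqrt n)$. Now
$$A=\bar b^{-1}\mathbf I-\bar b^{-2}B^\circ+\bar b^{-2}B^\circ AB^\circ,\qquad B^\circ AB^\circ=B_1AB^\circ+B_2(\mathbf I-\bar bA).$$
The last matrix has Frobenius norm $o_P(m/\sqrt n)$. Also, $\|B^\circ\|\le\|B_1\|+\|B_2\|_F=o_P(m/\sqrt n)$. The claims follow from (2.3). ∎

**Lemma 4.** *Let $\hat A=Q^{\mathrm T}\mathrm{diag}\{h_i/(1-h_i)\}Q$. If $q\to\infty$ and $c>0$, then $\|\hat A^\circ/\hat g-A^\circ\|_F^2=o_P(\mathcal I_n)$.*

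**Proof of Lemma 4.** With $U=\mathrm{diag}(u_i)$ from Lemma 2, we have $\hat A/\hat g-A=Q^{\mathrm T}DUQ$. If $\kappa>0$, the squared Frobenius norm of this matrix is at most $\sum_iW_i^2u_i^2=O_P(n/q)=o_P(\mathcal I_n)$.

If $\kappa=0$, then $\|\mathbf u\|=O_P(\sqrt{n/m})$, and
$$Q^{\mathrm T}DUQ=\bar uA+A^{1/2}(V^{\mathrm T}UV)^\circ A^{1/2},\qquad\bar u=m^{-1}\sum_iu_i\|\mathbf v_i\|^2 .$$
Lemma 1(c) is uniform in $\mathbf u$, so it applies although $\mathbf u$ depends on $V$. It gives $\bar u=O_P(m^{-1/2})$, so the traceless part $\bar uA^\circ$ of the first term is negligible. The second term has Frobenius norm
$$O_P(\sqrt{m/n}+n^{1/6}m^{-1/2}\log n)=o_P(1),$$
because $c>0$. Since $\mathcal I_n$ is bounded away from zero, the lemma follows. ∎

For the next lemma, condition on $\mathcal F$ and put $J=\tau\,\mathrm{tr}A$. Given a prior on the unit vector $\boldsymbol\omega$, let $\mathbb P_1$ be the law of $(Z_1,\mathbf y)$ under (A.1). Let $\mathbb P_*$ be the law under which $Z_1$ and $\mathbf y\sim N(\mathbf 0,\mathbf I+\tau A)$ are independent. The *block prior* takes $k$ disjoint blocks of $L$ coordinates, chooses one coordinate uniformly and independently from each block, and sets $\omega_j=k^{-1/2}$ on the chosen coordinates.

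**Lemma 5.** (a) *For any prior, $1+\chi^2(\mathbb P_1\|\mathbb P_*)\le E\exp(J|\boldsymbol\omega^{\mathrm T}\boldsymbol\omega'|)$, where $\boldsymbol\omega'$ is an independent copy of $\boldsymbol\omega$.*

(b) *For the block prior, any $\gamma>0$ and any $0<t\le1$, the total variation distance satisfies*
$$\mathrm{TV}(\mathbb P_1,\mathbb P_*)\le k\Big[\exp\Big\{-t\gamma+\frac{t(1+t)J}{2k}\Big\}+\sqrt{e^\gamma/L}\Big].$$

**Proof of Lemma 5.** For $x\ge0$ and $0\le r\le1$, convexity in $r$ gives
$$-\log\{1-rx/(1+x)\}\le r\log(1+x)\le rx.\tag{A.3}$$

(a) Work in an eigenbasis of $A$, with eigenvalues $A_l$. Given $\boldsymbol\omega$, the pairs $(y_l,(V^{\mathrm T}Z_1\boldsymbol\omega)_l)$ are independent and normal, with squared correlations $\rho_l=\tau A_l/(1+\tau A_l)$. By Mehler's formula, the density of a standardized pair relative to independence is $\sum_j\rho_l^{j/2}H_j(x)H_j(y)$, where the $H_j$ are the orthonormal Hermite polynomials. The $\mathbb P_*$-inner product of the likelihood ratios for $\boldsymbol\omega$ and $\boldsymbol\omega'$ is therefore $\prod_l(1-\rho_l\boldsymbol\omega^{\mathrm T}\boldsymbol\omega')^{-1}$. Apply (A.3) with $r=|\boldsymbol\omega^{\mathrm T}\boldsymbol\omega'|$.

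(b) In the formula for $\mathbf y$, replace the $k$ chosen columns of $Z_1$ one at a time by unobserved independent copies. This leads from $\mathbb P_1$ to $\mathbb P_*$. The contributions of the other blocks act as a common Markov kernel, so each step costs at most the distance in the following one-block problem.

Let $\mathbf x_1,\dots,\mathbf x_L$ be independent $N(\mathbf 0,\Gamma)$ vectors, with $\Gamma=\tau A/k$. Compare $\mathbf w=\mathbf x_j+\boldsymbol\eta$, for a uniform index $j$, with an independent $\mathbf w\sim N(\mathbf 0,\mathbf I+\Gamma)$. The likelihood ratio is $L^{-1}\sum_j\ell(\mathbf x_j,\mathbf w)$, where $\ell(\mathbf x,\cdot)$ is the density of $N(\mathbf x,\mathbf I)$ relative to $N(\mathbf 0,\mathbf I+\Gamma)$.

Under independence and given $\mathbf w$, the terms are independent with mean one. Split each term according to whether it exceeds $e^\gamma$. The small part has second moment at most $e^\gamma$. The large part has mean
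$$p_\gamma=\Pr\{\log\ell(\mathbf x_1,\mathbf x_1+\boldsymbol\eta)>\gamma\}.$$
The one-block distance is thus at most $p_\gamma+\sqrt{e^\gamma/L}$.

Let $\Gamma_l$ be the eigenvalues of $\Gamma$. When $\mathbf w=\mathbf x_1+\boldsymbol\eta$, we have
$$\log\ell=\tfrac12\sum_l\{\log(1+\Gamma_l)+w_l^2/(1+\Gamma_l)-\eta_l^2\}.$$
Factoring the differences of squares shows that this has the law of
$$\tfrac12\sum_l\log(1+\Gamma_l)+\sum_l\sqrt{\Gamma_l/(1+\Gamma_l)}\,\xi_l\xi_l',$$
with independent standard normal $\xi_l,\xi_l'$. Since $Ee^{x\xi_l\xi_l'}=(1-x^2)^{-1/2}$, inequality (A.3) with $r=t^2$ gives $E\ell^t\le\exp\{t(1+t)\mathrm{tr}\Gamma/2\}$. Markov's inequality gives the required bound on $p_\gamma$. ∎

**Proof of Theorem 1.** Take any sequence of parameters and pass to a subsequence on which $\lambda_n(\tau)\to\lambda\in[0,\infty]$. We have $\mathbf e=\sigma Q\mathbf y$ and $\mathrm{tr}(\mathbf I+\hat A)=n$. Therefore
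$$S_n-n=m\,\mathbf y^{\mathrm T}\hat A^\circ\mathbf y/\|\mathbf y\|^2,\qquad\hat v_n=\|\hat A^\circ\|_F^2 .$$
By scale invariance, we may take the law of $\mathbf y$ given $\mathcal F$ to be $N(\mathbf 0,\Omega)$, where
$$\Omega=\frac{\mathbf I+\tau A}{1+\bar a\tau}=\mathbf I+\frac{\tau}{1+\bar a\tau}A^\circ.\tag{A.4}$$

If $c=0$, then $\lambda=0$, and Lemma 3 gives $\|\Omega-\mathbf I\|_F=o_P(1)$. By Pinsker's inequality, the power tends to the size $\alpha$.

If $c>0$, put $C=\hat A^\circ/\|\hat A^\circ\|_F$ and $C_0=A^\circ/\|A^\circ\|_F$. Lemmas 3 and 4 give
$$\|C-C_0\|_F+\|C_0\|=o_P(1),\qquad\Omega=\mathbf I+\sqrt2\,\lambda_n(\tau)\{1+o_P(1)\}C_0 .$$
The standardized statistic is the ratio of $\mathbf y^{\mathrm T}C\mathbf y/\sqrt2$ to $\|\mathbf y\|^2/m$. Given $\mathcal F$, the denominator has mean one. The numerator has mean $\lambda_n(\tau)\{1+o_P(1)\}$ and standard deviation
$$\|\Omega^{1/2}C\Omega^{1/2}\|_F\le\|\Omega\|\le1+\lambda_n(\tau)o_P(1).$$
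If $\lambda=\infty$, the statistic therefore tends to infinity in probability.

If $\lambda<\infty$, then $\|\Omega-\mathbf I\|=o_P(1)$, and the denominator tends to one. The numerator is a weighted sum of independent $\chi_1^2$ variables. Its variance tends to one and its largest absolute weight tends to zero. By Lyapunov's theorem, the conditional law of the statistic converges in probability to $N(\lambda,1)$.

The case $\tau=0$ gives the null limit, and shows that the standardized critical value tends to $z_\alpha$ in probability. The power formula follows. The argument also applies to levels $\alpha+o(1)$. ∎

**Proof of Theorem 2.** We may assume that $\lambda_n(\tau_n)\to\lambda<\infty$, since the bound is trivial when the limit is infinite. Because $\tau_n$ is bounded, this implies $J_n=O(\sqrt n)$. Take $\tau=\tau_n$. Lemma 3 gives $J=J_n\{1+o_P(1)\}$.

*Step 1: invariance.* Reveal $(D,Z_0,V,Z_1)$ to the test. Both hypotheses are invariant under $\mathbf Y\mapsto t\mathbf Y+b\mathbf 1+\mathbf X_0\mathbf b$, with $t>0$. The Hunt–Stein theorem states that, for a dominated family and an amenable group, the maximin power at a given level is attained by an invariant test (Lehmann and Romano (2005), Section 8.5). Apply it to the translations and then to the scalings. It suffices to consider tests $\psi$ that are functions of $(\mathcal F,Z_1,\mathbf y/\|\mathbf y\|)$.

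*Step 2: removing the tested predictors.* We construct a prior on the alternatives for which $\mathrm{TV}(\mathbb P_1,\mathbb P_*)=o_P(1)$. Under the block prior, $\boldsymbol\omega^{\mathrm T}\boldsymbol\omega'=H/k$ with $H\sim\mathrm{Bin}(k,1/L)$. Lemma 5(a) gives
$$1+\chi^2(\mathbb P_1\|\mathbb P_*)\le\exp(ke^{J/k}/L).\tag{A.5}$$
Take $k=\min(s,\lfloor\sqrt n\rfloor)$. Note that $J_n/k=O(1)$ when $k=\lfloor\sqrt n\rfloor$. Except under condition 3, take $L=\lfloor N/k\rfloor$, so that $k/L\le2n/N$.

Under condition 1, every direction $\boldsymbol\omega$ is allowed, and $J/k=O_P(1)$. Under condition 2, the prior is $s$-sparse, and $J/k\le(1-\delta)\log(N/n)$ with probability tending to one, for some $\delta>0$. In both cases, the right side of (A.5) tends to one.

Under condition 3, rescale the tested predictors so that $\Sigma_{1|0}$ has unit diagonal. Each of its rows has squared norm at most $\Lambda$, and so has at most $\Lambda n^4$ entries exceeding $n^{-2}$ in absolute value. Greedy selection gives $N'\ge N/(\Lambda n^4)\ge N^{\epsilon/2}$ indices whose pairwise correlations are at most $n^{-2}$ in absolute value. Draw the direction of $\boldsymbol\beta_1$ from the block prior on these indices, with $L=\lfloor N'/k\rfloor$, and scale each draw so that $\tau=\tau_n$. Then
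$$|\boldsymbol\omega^{\mathrm T}\boldsymbol\omega'|\le\frac{H+k^2n^{-2}}{k-k^2n^{-2}}\le\frac Hk+O(n^{-3/2}).$$
Thus (A.5) holds up to a factor $1+o_P(1)$. Its right side tends to one, because $k=N^{o(1)}$ and $J/k=o_P(\log N)$.

Under condition 4, there is a $\delta\in(0,1/3)$ such that $J/k\le2(1-3\delta)\log N$ with probability tending to one. Apply Lemma 5(b) with $t=\delta$ and $\gamma=(1-\delta)\log N$. The distance is at most $k(N^{-\delta^2}+\sqrt{2k}\,N^{-\delta/2})$, which tends to zero.

*Step 3: the remaining experiment.* By Step 2 and bounded convergence, the infimum power of $\psi$ is at most its rejection probability under $\mathbb P_*$, averaged over $\mathcal F$, plus $o(1)$. By scale invariance, we may replace the covariance of $\mathbf y$ under $\mathbb P_*$ by $\Omega$ from (A.4). Under $H_0$, the covariance is $\mathbf I$, and $(\mathcal F,Z_1)$ has the same law.

Let $\theta_l$ be the eigenvalues of $\Omega-\mathbf I$. Lemma 3 gives $\max_l|\theta_l|\to0$ and $\sum_l\theta_l^2\to2\lambda^2$ in probability. Under $H_0$, the log-likelihood ratio between these two simple hypotheses is
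$$\frac12\sum_l\Big\{\frac{\theta_l}{1+\theta_l}\xi_l^2-\log(1+\theta_l)\Big\}\xrightarrow{D}N(-\lambda^2/2,\lambda^2),$$
where the $\xi_l$ are independent standard normal variables. The Neyman–Pearson lemma and Le Cam's third lemma bound the power of every test of level $\alpha+o(1)$ by $\Phi(-z_\alpha+\lambda)+o(1)$. ∎

**Proof of Corollary 1.** Since $\lambda_n$ is increasing, Theorem 1 shows that the SRT achieves the right side of (3.1). Along a subsequence with $\lambda_n(\tau_n)\to\infty$, nothing more is needed. Along a subsequence with $\lambda_n(\tau_n)$ bounded, we have $J_n=O(\sqrt n)$, so condition 1, 2 or 3 of Theorem 2 holds. For fixed $\tau$, the last two claims follow from $\lambda_n(\tau)\asymp m/\sqrt n$. ∎

**Proof of Theorem 3.** Under $H_0$ and given the design, $\mathbf y/\|\mathbf y\|$ is uniform on the unit sphere in $\mathbb R^m$. Hence $\Pr(|\hat\rho_j|>t)\le2e^{-mt^2/2}$ (Ball (1997), Lemma 2.2). The event (3.2) thus has probability at most $1/n$, and the SRTS has level $\alpha$. Theorem 1 gives
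$$\Psi_n^{\rm SRTS}\ge\Phi\{-z_\alpha+\lambda_n(\tau_n)\}-o(1).\tag{A.6}$$

We next show that
$$\liminf\frac{J_n}{s\log(2nN)}>2\quad\Longrightarrow\quad\Psi_n^{\rm SRTS}\to1.\tag{A.7}$$
Take any sequence of $s$-sparse alternatives with $\tau\ge\tau_n$, and set $\sigma=1$. If $\lambda_n(\tau)\to\infty$, Theorem 1 applies. Otherwise, pass to a subsequence on which $\lambda_n(\tau)$ is bounded. Since $\mathcal I_n\to\infty$, we have $\tau=O(\mathcal I_n^{-1/2})$, and Lemma 3 gives $\tau\|A\|=o_P(1)$. Consequently, $\|\mathbf y\|^2/m\to1$ in probability.

Choose $j$ with $\beta_{1j}^2\ge\tau/s$, and let $\mathbf x$ be the $j$th column of $Q^{\mathrm T}\mathbf X_1$. Given $\mathcal F$, it is $N(\mathbf 0,A)$. Since $\mathrm{tr}A^2=O_P(m)$, we have $\|\mathbf x\|^2=ma_n\{1+o_P(1)\}$. Given $(\mathcal F,\mathbf x)$, the variable $\mathbf x^{\mathrm T}\mathbf y/\|\mathbf x\|$ is normal, with mean $\beta_{1j}\|\mathbf x\|$ and variance at most $1+\tau\|A\|$. Therefore
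$$\sqrt m\,|\hat\rho_j|\ge\{1-o_P(1)\}\sqrt{J_n/s}-O_P(1),$$
which proves (A.7).

For part 1, note that $\log(N/n)\asymp\log(2nN)\asymp\log N$. If $\tau_n/\tau_n^*\to0$, then $\lambda_n(\tau_n)\to0$ and condition 2 of Theorem 2 holds, so $\Psi_n^*\to\alpha$. If $\tau_n/\tau_n^*\to\infty$, every subsequence has a further subsequence on which either $\lambda_n(\tau_n)\to\infty$ or $J_n/(s\log N)\to\infty$. Apply (A.6) or (A.7), respectively.

For part 2, we have $\log(2nN)\sim\log N$, so the second assertion is (A.7). For bounded $\tau_n$, the first assertion follows from (A.6) and condition 4 of Theorem 2. Along a subsequence with $\tau_n\to\infty$, we have $\lambda_n(\tau_n)\to\infty$, and (A.6) alone suffices. ∎
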